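\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bE{\mathbb{E}} \def\bN{\mathbb{N}} \def\bR{\mathbb{R}}
\def\cA{\mathcal{A}} \def\cB{\mathcal{B}} \def\cC{\mathcal{C}}
\def\cD{\mathcal{D}} \def\cE{\mathcal{E}} \def\cP{\mathcal{P}}
\def\cT{\mathcal{T}} \def\cW{\mathcal{W}} \def\NN{\mathcal{NN}}
\def\BN{{\boldsymbol N}} \def\one{\mathbf{1}} \def\oV{\overline V}

\begin{document}
\title{On the approximation of Sobolev and Besov functions by deep ReLU networks with varying widths, up to the embedding line}
\author{Claude}
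\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the $L^p$-approximation of the unit balls of $\cW^{s,q}([0,1]^d)$ and $\cB^s_{q,r}([0,1]^d)$ by ReLU networks with prescribed layer widths $N_1,\dots,N_L$. For constant width $W$ and a fixed embedding gap $\delta=s-d/q+d/p>0$, the rate $(WL)^{-2s/d}$ is known, with an additional logarithmic gain for H\"older classes. We allow any sequence of sufficiently large widths in which each width is kept for at least a fixed number of layers, and prove the rate $V^{-s/d}$, where $V=\sum_\ell N_\ell N_{\ell+1}\sum_{j\ge\ell}\log N_j$. For Besov balls with $q<p<\infty$, we further obtain the bound $C\delta^{-(1/q-1/r)_+}(P+\delta V)^{-s/d}$, where $P=\sum_\ell N_\ell N_{\ell+1}$ and $C$ does not depend on $\delta$. This describes the transition from superconvergence to the classical rate. We give lower bounds that match up to constants when every layer has either bounded width or width at least a power of the depth, and up to a power of $\log L$ in general. The main tool is a tree code whose pieces are loaded at different layers and read by one common decoder.
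\end{abstract}

\section{Introduction}

A basic question in the theory of deep learning is how large a network must be to reach a given accuracy. For ReLU networks the answer has an unusual feature, found by Yarotsky \cite{Yar}: on classes of smoothness $s$ in $d$ variables, very deep networks with $P$ parameters can have error $P^{-2s/d}$, the square of the classical rate. This \emph{superconvergence} rests on bit extraction \cite{BMM,BHLM} and has been extended in many directions \cite{Lu,SYZ,Siegel,YZ}.

This paper concerns Sobolev spaces $\cW^{s,q}$ and Besov spaces $\cB^s_{q,r}$ on the unit cube, with error in $L^p$. We call
\[
\delta:=s-d/q+d/p
\]
the \emph{embedding gap}. For $\delta>0$, Siegel \cite{Siegel} obtained the rate $L^{-2s/d}$ for networks of fixed width and depth $L$. Yang \cite[Theorems 2.1 and 2.2]{Yang} then showed that networks of width $W$ and depth $L$, both large enough, approximate the unit balls with error at most
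\begin{equation}\label{old}
C(WL)^{-2s/d}.
\end{equation}
For H\"older classes ($p=q=\infty$), the better rate $(W^2L^2\log W)^{-s/d}$ is due to Shen, Yang and Zhang \cite{SYZ} when $s\le1$, and to Nagler \cite{Nagler} for all $s$ and with bounded weights.

The bound (\ref{old}) leaves two questions. It does not say what a network with layers of different sizes can do, and it does not say what happens as $\delta\to0$, since $C$ depends on $\delta$ in an unspecified way. We answer both by one formula. For widths $N_1,\dots,N_L$ subject to a mild condition, $q<p<\infty$ and $r\le q$, the error on the unit ball of $\cB^s_{q,r}$ is at most
\begin{equation}\label{new}
C\Bigg(\sum_{\ell=1}^L N_\ell N_{\ell+1}\Big(1+\delta\sum_{j=\ell}^L\log N_j\Big)\Bigg)^{-s/d},
\end{equation}
with $C$ independent of $\delta\ge0$ in a bounded range. For fixed $\delta>0$, the bound holds for all the spaces and norms covered by (\ref{old}). Thus each weight counts once as a real number, and in addition $\delta$ times the number of bits that the later layers can read from it. For constant width, superconvergence starts when $L\log W$ exceeds $1/\delta$. For varying widths, reversing the order of the layers can change the exponent of the rate.

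On the side of capacity, bounds in terms of individual layer sizes were given for threshold networks in \cite{BV} and for the VC-dimension of ReLU networks in \cite[Theorem 7]{BHLM}. A loss of the advantage of depth is known in memorization problems when the data points come exponentially close to each other \cite{Sontag,Siegel2,YY}. These works do not give approximation rates of the form (\ref{new}).

The main difficulty is that the constructions in \cite{Siegel,Yang} use one subnetwork for each dyadic level, and each of them starts by computing the index of the cube that contains the input. The number of relevant levels is unbounded as $\delta\to0$, so neither step can be afforded. We instead arrange all levels in one tree, in the spirit of \cite{CDDD}, and cut it into pieces. Each piece is stored in a bounded number of real weights, and its size is adapted to the layer that stores it. A single decoder runs through the whole network and makes about $\log N_j$ steps in layer $j$.

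Section \ref{sec:main} states the results and Section \ref{sec:ml} applies them to regression. The networks are constructed in Section \ref{sec:proof}, and the lower bounds are proved in the Appendix. Logarithms are to base $2$, and $c,C$ are positive constants whose values may differ between occurrences.

\section{Main approximation results}\label{sec:main}

A \emph{profile} is a sequence $\BN=(N_1,\dots,N_L)$ of integers $N_\ell\ge2$. We put $N_0=d$ and $N_{L+1}=1$. The class $\NN(\BN)$ consists of the functions $A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_0$, where $A_\ell:\bR^{N_\ell}\to\bR^{N_{\ell+1}}$ is affine and $\sigma(t)=\max\{t,0\}$ acts on each coordinate. We define
\[
P:=\sum_{\ell=1}^LN_\ell N_{\ell+1},\qquad T_\ell:=\sum_{j=\ell}^L\log N_j,\qquad V:=\sum_{\ell=1}^LN_\ell N_{\ell+1}T_\ell .
\]
Note that $P\le V\le P^2$, and that $P$ is comparable to the number of parameters.

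Let $\Omega=[0,1)^d$ and fix $k\in\bN$. For $0<s<k$ and $0<q,r\le\infty$, we use the Besov (quasi-)norm
\[
\|f\|_{\cB^s_{q,r}}:=\|f\|_{q}+\big\|\big(2^{js}\omega_k(f,2^{-j})_q\big)_{j\ge0}\big\|_{\ell^r},
\]
where $\|\cdot\|_q$ is the norm of $L^q(\Omega)$ and $\omega_k$ is the $k$-th modulus of smoothness on $\Omega$. It is equivalent to the usual integral form, uniformly for $s$ in compact subsets of $(0,k)$. For $q\ge1$, the Sobolev spaces of integer or fractional order enter only through the standard embeddings $\cB^s_{q,1}\hookrightarrow\cW^{s,q}\hookrightarrow\cB^s_{q,\infty}$. We also use that elements of $\cB^s_{q,\infty}$ are uniformly continuous when $s>d/q$; see \cite{Triebel}. The quantity of interest is
\[
\cE(X,\BN)_p:=\sup_{\|f\|_X\le1}\ \inf_{g\in\NN(\BN)}\|f-g\|_p .
\]

A \emph{run} of $\BN$ is a maximal set of consecutive layers of equal width. We call $\BN$ \emph{admissible} if all widths are at least $W^*$ and all runs have at least $L^*$ layers. Here $W^*$ and $L^*$ depend only on $d$ and $k$; they are fixed in Proposition \ref{prop:poly}. No relation between the widths of different runs is required.

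\begin{theorem}\label{thm:fixed}
Let $1\le p\le\infty$, $0<q,r\le\infty$, $0<s<k$ and $\delta>0$. Let $X=\cB^s_{q,r}$, or $X=\cW^{s,q}$ with $q\ge1$. Then every admissible profile satisfies
\[
\cE(X,\BN)_p\le CV^{-s/d},
\]
where $C$ depends only on $s,p,q,r,d,k$.
\end{theorem}

\begin{theorem}\label{thm:uniform}
Let $1\le p<\infty$, $0<q<p$, $0<r\le\infty$ and $s_0:=d/q-d/p<s_1<k$. Put $\kappa=(1/q-1/r)_+$. Let $s\in[s_0,s_1]$, so that $\delta=s-s_0$, and assume $\delta>0$ if $r>q$. Then every admissible profile satisfies
\[
\cE(\cB^s_{q,r},\BN)_p\le C\delta^{-\kappa}(P+\delta V)^{-s/d},
\]
where $\delta^{0}:=1$ and $C$ depends only on $s_1,p,q,r,d,k$.
\end{theorem}

The lower bounds hold for all profiles, admissible or not. Let $\nu_j=(N_{j-1}+1)N_j$ be the number of parameters entering layer $j$, and set
\[
S_j:=\sum_{i\le j}\nu_i,\qquad H_j:=\sum_{i\le j}\frac{\nu_i}{S_j}\log\frac{S_j}{\nu_i}\le\log j,\qquad
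\oV:=V+\sum_{j=1}^LS_j\min\{N_j,H_j\}.
\]

\begin{theorem}\label{thm:lower}
Let $\BN$ be any profile.
\begin{enumerate}[label=\textnormal{(\arabic*)},parsep=0pt]
\item For the spaces in Theorem \ref{thm:fixed}, $\cE(X,\BN)_p\ge c\,\oV^{-s/d}$.
\item For the spaces in Theorem \ref{thm:uniform}, assuming $\delta P\ge1$ if $r>q$,
\[
\cE(\cB^s_{q,r},\BN)_p\ge c\,\delta^{-\kappa}(P+\delta\oV)^{-s/d}.
\]
\end{enumerate}
The constants depend on the same parameters as in the corresponding upper bounds.
\end{theorem}

To compare $V$ and $\oV$, we exchange the order of summation and get
\begin{equation}\label{swap}
\sum_{j=1}^LS_j\log N_j=\sum_{i=1}^L\nu_iT_i\le(d+3)V.
\end{equation}
Hence $\oV\le C(A,d)V$, and the bounds match up to constants, whenever
\begin{equation}\label{sharp}
N_j\le A\quad\mbox{or}\quad N_j\ge j^{1/A}\qquad\mbox{for each }j.
\end{equation}
For every profile with $L\ge4$ we have $\oV\le CV\log L/\log\log L$. We illustrate the theorems by three examples.

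\begin{example}[Constant width]
If $N_\ell=W$, then $P\asymp W^2L$ and $V\asymp W^2L^2\log W$. Theorem \ref{thm:fixed} improves (\ref{old}) by the factor $(\log W)^{-s/d}$ in the whole range of $p,q,r$. Under the assumptions of Theorem \ref{thm:lower}(2), for $W\ge W^*$ and $L\ge L^*$ with $W\le A$ or $L\le W^A$, we get
\[
\cE(\cB^s_{q,r},\BN)_p\asymp\delta^{-\kappa}
\begin{cases}
(W^2L)^{-s/d},&\delta L\log W\le1,\\
(\delta W^2L^2\log W)^{-s/d},&\delta L\log W\ge1,
\end{cases}
\]
uniformly in $\delta$. Taking $W=W^*$ and $L\to\infty$, we see that the best constant in (\ref{old}) for the range $W\ge W^*$, $L\ge L^*$ has the exact order $\delta^{-\kappa-s/d}$.
\end{example}

\begin{example}[The order of the layers]
Fix $\delta>0$. Take $L^*$ layers of large width $W$, followed by $W$ layers of width $W^*$. Then $V\asymp W^3$, whereas the reversed profile has $V\asymp W^2\log W$. Both satisfy (\ref{sharp}), so their errors have the exact orders $W^{-3s/d}$ and $(W^2\log W)^{-s/d}$.
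\end{example}

\begin{example}[Distributing neurons at a given depth]
Fix $\delta>0$, and let $L\ge2L^*$ and $U\ge2W^*L$. Among profiles with $L$ layers and at most $U$ neurons,
\[
\min_{\BN}\cE(X,\BN)_p\asymp\big(U^2L\log(U/L)\big)^{-s/d}.
\]
For the upper bound, take $L^*$ layers of width $\lfloor U/(2L^*)\rfloor$, followed by layers of width $\lfloor U/(2L)\rfloor$. Conversely, every competing profile has $P\le U^2$ and, by concavity, $T_1\le L\log(U/L)$. Since $\log t\le2\sqrt t$, it also has $S_jH_j\le2\sqrt{S_j}\sum_{i\le j}\sqrt{\nu_i}\le CU^2$. So $\oV\le CU^2L\log(U/L)$. In particular, the $WL$ neurons in (\ref{old}) give the rate $(W^2L^3\log W)^{-s/d}$ when they are placed optimally in the same $L$ layers.
\end{example}

\begin{remark}
The upper bounds also hold for gradually changing profiles, such as pyramids. Suppose $L\ge L^*$, $N_\ell\ge W^*$, and consecutive hidden widths differ by a factor at most $\beta$. Cut the layers into stretches of length between $L^*$ and $2L^*$, and lower the widths in each stretch to their minimum. The new profile is admissible, and $P$ and $V$ change by factors bounded in terms of $\beta$ and $L^*$.
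\end{remark}

Some questions are not settled here. We do not remove the gap between $V$ and $\oV$ for all profiles. For constant width it remains when $\log L\gg\log W\gg1$, a case also left open in \cite{Nagler}. Unlike \cite{Nagler}, we do not bound the size of the weights. Finally, we do not track the dependence on $\delta$ when $p=\infty$.

\section{Applications to machine learning}\label{sec:ml}

The regression bound of \cite[Theorem 3.1]{Yang} extends to varying widths by the same argument. Let $(X_i,Y_i)_{i=1}^n$, $n\ge2$, be independent and identically distributed. Assume that $X_1$ has a bounded density on $\Omega$, that $\bE\exp(c_0Y_1^2)<\infty$ for some $c_0>0$, and that $f(x)=\bE[Y_1|X_1=x]$ is bounded. Let $\widehat f_n$ be a least squares estimator over $\NN(\BN)$, which we assume to exist, truncated to $[-B_n,B_n]$, where $B_n$ is a fixed positive multiple of $\log n$.

\begin{theorem}
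Suppose that $f$ lies in the unit ball of a space as in Theorem \ref{thm:fixed} with $p=2$. For every admissible profile,
\[
\bE\|\widehat f_n-f\|^2_{L^2(\mathbb P_{X_1})}\le C\big(V^{-2s/d}+n^{-1}\oV(\log n)^3\big),
\]
with $C$ independent of $n$ and $\BN$.
\end{theorem}
\begin{proof}
By \cite[Supplement B, Lemma 18]{KL}, the left side is at most
\[
Cn^{-1}(\log n)^2(1+\log\mathcal N)+2\inf_{g\in\NN(\BN)}\|f-g\|^2_{L^2(\mathbb P_{X_1})},
\]
where $\mathcal N$ is the largest empirical $L^1$ covering number of the truncated class at radius $1/(nB_n)$. By \cite[Theorems 5 and 6]{Haussler}, $\log\mathcal N\le Cm\log n$, where $m$ is the pseudo-dimension of $\NN(\BN)$. Lemma \ref{lem:growth} and (\ref{PlogP}) below give $m\le C(\oV+\sqrt{Pm})$, so $m\le C\oV$. Theorem \ref{thm:fixed} bounds the infimum.
\end{proof}

Consequently, every admissible profile with $V\asymp n^{d/(d+2s)}$ attains the minimax rate $n^{-2s/(d+2s)}$ up to a factor $(\log n)^4$, and up to $(\log n)^3$ under (\ref{sharp}).

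\section{Constructive proof of the upper bounds}\label{sec:proof}

Let $\cD_j$ be the set of half-open dyadic cubes $Q=x_Q+2^{-j}\Omega\subseteq\Omega$. For such a cube, write $j(Q)=j$, $|Q|=2^{-jd}$ and $u_Q(x)=2^j(x-x_Q)$. A \emph{tree} is a finite nonempty set of dyadic cubes that contains all ancestors of its members. Let $\cP$ be the space of polynomials of degree less than $k$ in each variable. For $\pi\in\cP$, let $|\pi|$ be the largest absolute value of its monomial coefficients.

We first collect two network constructions, one that computes and one that stores data. We combine them to approximate piecewise polynomials in Subsection \ref{sec:poly}, and pass to Besov functions in Subsection \ref{sec:besov}.

\subsection{Basic constructions}

We use without comment that networks can be composed and placed side by side, and that a number $t=\sigma(t)-\sigma(-t)$ can be carried through a layer by two neurons. If $|y|\le K\mu$, then the \emph{gate}
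\begin{equation}\label{gate}
\sigma(y-Ke)-\sigma(-y-Ke)
\end{equation}
equals $y$ for $e=0$ and vanishes for $e\ge\mu$. We apply it to vectors $y$ coordinatewise.

As in \cite{Lu,SYZ}, we first work outside a thin region. For a finite set $G\subset\bR$ and $\mu>0$, let
\[
\Omega_{G,\mu}:=\{x\in\Omega:\ x_i\notin(t-\mu,t)\mbox{ for all }i\le d\mbox{ and }t\in G\}.
\]
Let $\Xi\subset\bR^D$ be finite. We say that an architecture \emph{realizes} a map on $\Omega\times\Xi$ if there is a finite $G$ such that, for every $\mu>0$, some choice of weights agrees with the map on $\Omega_{G,\mu}\times\Xi$. The same term is used for maps on $\Omega$. Apart from the carried input $x$, all the maps below take finitely many values. They can therefore be composed, taking the union of their sets $G$.

A \emph{decision rule} of depth $t$ is a map $\Phi(x,\xi)$ computed by a binary decision tree of depth at most $t$. Each inner node tests $\phi(\xi)\ge0$ or $x_i-\phi(\xi)\ge0$ for an affine $\phi$, and each leaf returns an affine function of $\xi\in\bR^D$ with at most $D$ components. Depths add under composition in $\xi$. The next lemma lets two wide layers perform many steps at once. It is an analogue of the linear speed-up theorem \cite{HS} and of the extraction of several bits per layer in \cite{BHLM}.

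\begin{lemma}\label{lem:rule}
Let $\Phi$ be a decision rule of depth $t$ and let $\Xi\subset\bR^D$ be finite. Two hidden layers of width $d+2D2^t$ realize $(x,\xi)\mapsto(x,\Phi(x,\xi))$ on $\Omega\times\Xi$.
\end{lemma}
\begin{proof}
Let $G$ consist of the numbers $\phi(\xi)$ for all nodes and all $\xi\in\Xi$. Given $\mu$, there is $\mu'>0$ such that no tested quantity $v$ takes a value in $(-\mu',0)$ on $\Omega_{G,\mu}\times\Xi$. The first layer carries $(x,\xi)$. For each test, it also computes the penalty $\sigma(-v)$ of the answer ``yes'' and the penalty $\sigma(v+\mu')$ of the answer ``no''. A correct answer has penalty $0$ and a wrong one has penalty at least $\mu'$. For each leaf, the second layer applies (\ref{gate}) to its output, with $e$ the sum of the penalties along its path and $K$ large. The sum over all leaves is $\Phi(x,\xi)$. The layers use at most $d+2D+2(2^t-1)$ and $d+2D2^t$ neurons.
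\end{proof}

\subsection{Representation of lists of cubes}

We need to cut a tree into pieces of prescribed sizes. Similar decompositions are used in adaptive approximation \cite{CDPX}.

\begin{lemma}\label{lem:cut}
Let $\cT$ be a tree whose cubes carry nonnegative masses, and let $t_1,\dots,t_M>0$ have sum larger than the total mass. There are $R_1,\dots,R_{M'}\in\cT$ with $M'\le M$ and $R_{M'}=\Omega$ such that each cluster
\[
\cC_i:=\{Q\in\cT:\ Q\subseteq R_i,\ Q\not\subseteq R_{i'}\mbox{ for all }i'<i\}
\]
contains $R_i$, and $\cC_i\setminus\{R_i\}$ has mass at most $2^dt_i$.
\end{lemma}
\begin{proof}
At step $i$, consider the cubes not in $\cC_1\cup\dots\cup\cC_{i-1}$. If their mass is less than $t_i$, let $R_i=\Omega$. Otherwise, let $R_i$ be a smallest remaining cube whose remaining subtree has mass at least $t_i$. In both cases, the remaining subtree of each of the at most $2^d$ children of $R_i$ has mass less than $t_i$. We stop when $R_i=\Omega$. A step at which we do not stop removes mass at least $t_i$, so we stop within $M$ steps.
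\end{proof}

With each cube $Q$, the cluster $\cC_i$ contains all dyadic cubes between $Q$ and $R_i$. Moreover, if $i$ is the first index with $x\in R_i$, then
\begin{equation}\label{first}
Q\in\cT,\quad x\in Q\subseteq R_i\quad\Longrightarrow\quad Q\in\cC_i .
\end{equation}

The next lemma stores $w^2$ cubes of arbitrarily small size in layers of width $Cw$. It follows the two-level scheme that is standard for fitting points on a line \cite{SYZ19}: first find a group, then search inside it.

\begin{lemma}\label{lem:list}
Let $w\in\bN$, let $Q_1,\dots,Q_M$ be dyadic cubes with $M\le w^2$, and let $y_1,\dots,y_M\in\bR^D$. Put $Y(x)=y_i$ for the first $i$ with $x\in Q_i$, and $Y(x)=0$ if there is none. Then four hidden layers of width $C(d,D)w$ realize $x\mapsto(x,Y(x))$.
\end{lemma}
\begin{proof}
We begin with an observation. Suppose that a function depends only on which members of a finite family of dyadic cubes contain $x$, and vanishes if none does. These members form a chain determined by its smallest element. Taking differences along the chain shows that the function is a linear combination of the indicators of the family. In particular, $Y=\sum_{Q\in\Lambda}y_Q\one_Q$ with $\Lambda=\{Q_1,\dots,Q_M\}$ and suitable $y_Q\in\bR^D$.

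Take a tree $\cT\supseteq\Lambda$, give mass $1$ to the members of $\Lambda$ and mass $0$ to the other cubes, and apply Lemma \ref{lem:cut} with $t_1=\dots=t_{w+1}=w$. Let $i$ be the first index with $x\in R_i$. By (\ref{first}),
\[
Y(x)=\Big(\sum_{Q\in\Lambda,\,Q\supsetneq R_i}y_Q\Big)\one_\Omega(x)+\sum_{Q\in\Lambda\cap\cC_i}y_Q\one_Q(x).
\]
Pad this sum by zero multiples of $\one_\Omega$ so that it has $2^dw+2$ terms. The coefficient, corner and side length of each term depend only on $i$. By the observation, they are linear combinations of $\one_{R_1}(x),\dots,\one_{R_{M'}}(x)$.

Let $G$ contain all vertex coordinates of the cubes of $\cT$. For such a cube $a+\rho\Omega$ and $x\in\Omega_{G,\mu}$, the number
\[
e(x,a,\rho)=\sum_{m=1}^d\big(\sigma(a_m-x_m)+\sigma(x_m-a_m-\rho+\mu)\big)
\]
is $0$ if $x$ lies in the cube and at least $\mu$ otherwise. By (\ref{gate}), two layers of bounded width therefore map $(x,a,\rho,y)$ to $y\one_{a+\rho\Omega}(x)$, for $y$ in a given finite set. The first two layers use at most $w+1$ copies of this network to compute the $\one_{R_i}(x)$. The last two use $2^dw+2$ copies to compute the terms of $Y(x)$.
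\end{proof}

\subsection{Approximation of piecewise polynomials}\label{sec:poly}

Sorting by pairwise maxima and minima computes the median of $2d+1$ numbers with a network whose width and depth are bounded by some $L_0=L_0(d)$. We reserve the last $L_0$ layers for it. In what remains of each run, we form as many disjoint \emph{blocks} of six consecutive layers as possible. Number the blocks in order, let $W_b$ be the width of block $b$, and put $\Theta_b=\sum_{b'\ge b}\log W_{b'}$. Given $A\ge1$, we call block $b$ \emph{usable} if $\Theta_b\ge A\log V$.

\begin{lemma}\label{lem:blocks}
If all runs have at least $L^*$ layers and $L^*$ is large enough in terms of $A$ and $d$, then
\[
\sum_{b\ \mathrm{usable}}W_b^2\ge P/96,\qquad\sum_{b\ \mathrm{usable}}W_b^2\Theta_b\ge V/96 .
\]
\end{lemma}
\begin{proof}
Let the $i$-th run have width $w_i$ and length $l_i$, and put $\Sigma_i=\sum_{i'\ge i}l_{i'}\log w_{i'}$. The term $N_\ell N_{\ell+1}T_\ell$ is at most $N_\ell^2T_\ell$ if $N_\ell\ge N_{\ell+1}$, and at most $2N_{\ell+1}^2T_{\ell+1}$ otherwise. Together with $2N_\ell N_{\ell+1}\le N_\ell^2+N_{\ell+1}^2$, this gives
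\[
P\le\sum_il_iw_i^2,\qquad V\le3\sum_il_iw_i^2\Sigma_i .
\]
Call run $i$ \emph{late} if $\Sigma_i<16A\log V$. The late runs have total length at most $16A\log V$ and widths at most $V^{16A/L^*}$. Since $V\le P^2$ and $P\ge L^*$, for large $L^*$ we have
\[
\sum_{i\ \mathrm{late}}l_iw_i^2\le\sum_{i\ \mathrm{late}}l_iw_i^2\Sigma_i\le(32A\log P)^2P^{64A/L^*}\le P/6 .
\]
So the other runs contribute at least $P/6$ to $\sum l_iw_i^2$ and at least $V/6$ to $\sum l_iw_i^2\Sigma_i$. For large $L^*$, every run $i$ contains at least $l_i/8$ blocks. At least $l_i/16$ of them, those in the first half, have $\Theta_b\ge\Sigma_i/16$. These blocks are usable if the run is not late.
\end{proof}

\begin{proposition}\label{prop:poly}
There are constants $W^*,L^*,c,C$, depending only on $d$ and $k$, with the following property. Let $\eta_0,\eta_1,\dots$ be integer powers of $2$ with $|\log(\eta_{j+1}/\eta_j)|\le d+k+1$. Let $\Lambda\ni\Omega$ be a finite set of dyadic cubes, and
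\[
F=\sum_{Q\in\Lambda}\eta_{j(Q)}(z_Q\circ u_Q)\one_Q,
\]
where each $z_Q\in\cP$ has integer coefficients. Let $\BN$ be admissible, and assume that
\begin{enumerate}[label=\textnormal{(\arabic*)},parsep=0pt]
\item $\#\Lambda\le cP$, or
\item $\Lambda$ is a tree and $\sum_{Q\in\Lambda}\log(2+|z_Q|)\le cV$.
\end{enumerate}
Let $1\le p\le\infty$ and $f\in L^p(\Omega)$, with $f$ uniformly continuous if $p=\infty$. Then
\[
\inf_{g\in\NN(\BN)}\|f-g\|_p\le C\|f-F\|_p+CV^{-k-1}\sum_{Q\in\Lambda}\eta_{j(Q)}|z_Q||Q|^{1/p}.
\]
\end{proposition}

In the first case, every cube is stored separately in real weights. In the second case, a whole cluster is stored in the digits of one weight, much as blocks of data are stored in \cite{VYS}. The two cases produce the terms $P$ and $\delta V$ in Theorem \ref{thm:uniform}.

\begin{proof}
Let $Q(x)$ be the smallest cube of $\Lambda$ containing $x$. For $Q\in\Lambda$, define $\pi_Q\in\cP$ by
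\[
\pi_Q\circ u_Q=\sum_{R\in\Lambda,\,R\supseteq Q}\eta_{j(R)}\,z_R\circ u_R,
\]
so that $F(x)=\pi_{Q(x)}(u_{Q(x)}(x))$. Put $\lambda_0=\lceil(k+1)\log V\rceil$. Let $\bar x$ be the corner of the cube of level $j(Q(x))+\lambda_0$ that contains $x$, and define $\widetilde F(x)=\pi_{Q(x)}(u_{Q(x)}(\bar x))$. For $R\supseteq Q(x)$, the points $u_R(x),u_R(\bar x)\in\Omega$ differ by at most $2^{-\lambda_0}$ in each coordinate. Hence
\begin{equation}\label{round}
|F-\widetilde F|\le CV^{-k-1}\sum_{Q\in\Lambda}\eta_{j(Q)}|z_Q|\one_Q .
\end{equation}
We realize $\widetilde F$ in Steps 1--4 and remove the thin region in Step 5.

\textbf{Step 1: the decoder.} Its state is $\xi=(a,\rho,\pi,h,\zeta,\lambda,\iota)\in\bR^D$ with $D=D(d,k)$. It consists of a cube $a+\rho\Omega$, a polynomial $\pi\in\cP$, a unit $h$, a word $\zeta$, a counter $\lambda$ and a mode $\iota\in\{0,1,2\}$. Words are written in an alphabet with the following letters.
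\begin{itemize}[parsep=0pt]
\item For each $e\in\{0,1\}^d$, the move to a child, $(a,\rho,\pi)\mapsto\big(a+\rho e/2,\ \rho/2,\ \pi((\cdot+e)/2)\big)$, and its inverse.
\item The maps $h\mapsto2h$ and $h\mapsto h/2$.
\item For each monomial $u^\gamma\in\cP$, the maps $\pi\mapsto\pi\pm hu^\gamma$.
\item The \emph{query}, which sets $\iota=2$ if $x\in a+\rho\Omega$ and otherwise does nothing.
\end{itemize}
Every letter but the query is a linear map of the state whose inverse is again a letter. Number the letters $0,\dots,B-1$ and store a word $\zeta_1\zeta_2\dots\zeta_m$ as $\zeta=\sum_i\zeta_iB^{-i}$. Its first letter is found by at most $B$ tests and removed by $\zeta\mapsto B\zeta-\zeta_1$.

One \emph{step} is defined as follows. If $\iota=1$, remove the first letter of the word and execute it. If $\iota=2$ and $\lambda\ge1$, make the move to the child containing $x$, found by the tests $x_i\ge a_i+\rho/2$, and decrease $\lambda$ by one. In all other cases, do nothing. A step is a decision rule of some depth $D_1=D_1(d,k)$. The output of the decoder is the coordinate $\pi(0)$.

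\textbf{Step 2: the records.} We say that the decoder is \emph{at} $Q\in\Lambda$ if $(a,\rho,\pi,h)=(x_Q,2^{-j(Q)},\pi_Q,\eta_{j(Q)})$. Suppose that the parent of $Q$ also belongs to $\Lambda$. To go from the parent to $Q$, we move to the child, adjust $h$ by at most $d+k+1$ letters, and add $hz_Q$ to $\pi$. For the addition, we go through the binary digits of each coefficient of $z_Q$, doubling $h$ after each digit and restoring it at the end. In total we use at most $C\log(2+|z_Q|)$ letters. The inverse letters in reverse order lead back to the parent.

Let $\cC\subseteq\Lambda$ consist of a cube $R$ and some of its subcubes, and suppose that it contains all dyadic cubes between any of its members and $R$. We define the word of $Q\in\cC$ recursively: for each child $Q'\in\cC$ of $Q$, go to $Q'$, follow the word of $Q'$ and return to $Q$; then make a query. The \emph{record} of $\cC$ is the state at $R$ with the word of $R$, $\lambda=\lambda_0$ and $\iota=1$.

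Each cube is queried after all its descendants. So if $Q(x)\in\cC$ and the decoder starts from this record, the first successful query occurs at $Q(x)$. The next $\lambda_0$ steps lead to $a=\bar x$ and $\pi(0)=\widetilde F(x)$, and then the state no longer changes. If $\sum_{Q\in\cC\setminus\{R\}}\log(2+|z_Q|)\le2^dt$, the number of steps needed is at most
\begin{equation}\label{time}
C_1(t+\log V),\qquad C_1=C_1(d,k)\ge1 .
\end{equation}

\textbf{Step 3: the blocks.} The network starts with $\xi=0$ and carries $(x,\xi)$ from block to block. Block $b$ holds a list of at most $w_b^2$ cubes, each with a record. Its first four layers realize the function $Y_b$ of this list by Lemma \ref{lem:list}. Its last two layers realize the following rule by Lemma \ref{lem:rule}: if $\iota=0$, replace $\xi$ by $Y_b(x)$; then make $\tau_b$ steps. This rule acts on $(\xi,Y_b(x))\in\bR^{2D}$ and has depth at most $1+D_1\tau_b$. So the block needs width at most $C(w_b+2^{D_1\tau_b})$.

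If $W^*\ge L_0$ is large enough in terms of $d$ and $k$, we can choose integers
\[
w_b\ge c_1W_b,\qquad\tau_b\ge c_1\log W_b,\qquad c_1=c_1(d,k)\in(0,1),
\]
such that at most a fraction $1/(2d+1)$ of each layer is used. Concatenate the lists of all blocks in order. The network loads the record of the first cube containing $x$, and no other record. If this happens in block $b$, the decoder then makes at least $c_1\Theta_b$ steps.

\textbf{Step 4: filling the lists.} Put $A=2C_1/c_1$ and choose $L^*$ by Lemma \ref{lem:blocks}. Blocks that are not usable get empty lists. A usable block $b$ offers $w_b^2$ places, and we give each of them the capacity $t=c_1\Theta_b/(2C_1)$. For this $t$, the number (\ref{time}) is at most $c_1\Theta_b$. By Lemma \ref{lem:blocks}, for a suitable $c=c(d,k)$ there are more than $cP$ places, with total capacity more than $cV$.

In case (1), we list the cubes of $\Lambda$ in order of nondecreasing size, each cube $R$ with the record of $\{R\}$. The first one that contains $x$ is $Q(x)$. In case (2), we apply Lemma \ref{lem:cut} to $\Lambda$, with masses $\log(2+|z_Q|)$ and with $t_i$ the capacity of the $i$-th place. We put $R_i$ and the record of $\cC_i$ in that place. If $i$ is the first index with $x\in R_i$, then $Q(x)\in\cC_i$ by (\ref{first}). In both cases the decoder has enough steps to finish. Thus there is a finite $G$ such that, for each $\mu>0$, we obtain a network $g_\mu$ equal to $\widetilde F$ on $\Omega_{G,\mu}$.

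\textbf{Step 5: the thin region.} We use the median method of \cite{Lu}, with a number of copies linear in $d$ as in \cite{Siegel,Nagler}. Let $(2d+1)\mu$ be smaller than $1$ and than all distances between distinct points of $G$. Define $\phi_i:\Omega\to\Omega$ by
\[
\phi_i(x)=(1-(2d+1)\mu)x+i\mu(1,\dots,1),\qquad i=0,\dots,2d .
\]
The median $g$ of the functions $g_\mu\circ\phi_i$ belongs to $\NN(\BN)$. For fixed $x$, a given coordinate of $\phi_i(x)$ lies in $\bigcup_{t\in G}(t-\mu,t)$ for at most one $i$. So $g_\mu(\phi_i(x))=\widetilde F(\phi_i(x))$ for at least $d+1$ indices, and $g(x)$ lies between the smallest and the largest of these values. Therefore
\[
\|f-g\|_p\le\sum_{i=0}^{2d}\big(\|f-f\circ\phi_i\|_p+\|(f-\widetilde F)\circ\phi_i\|_p\big).
\]
As $\mu\to0$, we have $\|f-f\circ\phi_i\|_p\to0$. This is clear for uniformly continuous $f$, and follows by density for $p<\infty$. Hence $\inf_g\|f-g\|_p\le(2d+1)\|f-\widetilde F\|_p$, and (\ref{round}) completes the proof.
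\end{proof}

\subsection{Approximation of Besov functions}\label{sec:besov}

The next proposition combines coefficient thresholding \cite{DeVore} with tree coding \cite{CDDD}. What matters for us is that the number of terms is bounded independently of $\delta$, while the length of the code grows like $1/\delta$.

\begin{proposition}\label{prop:besov}
Let the parameters be as in Theorem \ref{thm:uniform}, let $\|f\|_{\cB^s_{q,r}}\le\delta^\kappa$, and let $n=2^{dj_0}$ for an integer $j_0\ge0$. There is a function $F$ of the form in Proposition \ref{prop:poly} with
\[
\|f-F\|_p\le Cn^{-s/d},\qquad\#\Lambda\le Cn,\qquad\eta_{j(Q)}|z_Q||Q|^{1/p}\le C .
\]
If $\delta>0$, the smallest tree $\cT\supseteq\Lambda$ satisfies $\sum_{Q\in\cT}\log(2+|z_Q|)\le Cn/\delta$, where $z_Q=0$ for $Q\notin\Lambda$. The constants do not depend on $s$. The same conclusions hold for $q<p=\infty$, $s<k$ and $\delta>0$, with constants that may depend on $s$.
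\end{proposition}
\begin{proof}
Let $\Pi_Q\in\cP$ be a best approximation of $f$ in $L^q(Q)$. We use the standard consequence of Whitney's inequality \cite{DP}, valid for $0<q<\infty$:
\[
\sum_{Q\in\cD_j}\|f-\Pi_Q\|_{L^q(Q)}^q\le C(d,k,q)\,\omega_k(f,2^{-j})_q^q .
\]
Define $a_Q\in\cP$ by $a_Q\circ u_Q=\Pi_Q-\Pi_{Q^-}$, where $Q^-$ is the parent of $Q$ and $\Pi_{\Omega^-}=0$. Then $f=\sum_j\sum_{Q\in\cD_j}(a_Q\circ u_Q)\one_Q$ in $L^q$. By scaling and the equivalence of quasi-norms on $\cP$, the numbers
\[
b_j:=2^{j(s-d/q)}\Big(\sum_{Q\in\cD_j}|a_Q|^q\Big)^{1/q}
\]
satisfy $\|(b_j)\|_{\ell^r}\le C\delta^\kappa$. Since $\delta<k$, it follows that
\begin{equation}\label{bj}
b_j\le C,\qquad\sum_{j>j_0}b_j^q2^{-(j-j_0)q\delta/4}\le C .
\end{equation}
The second bound is immediate for $r\le q$. For $r>q$, H\"older's inequality bounds the sum by $C\delta^{q\kappa}\delta^{-(1-q/r)}=C$.

Let $\eta_j$ be the largest integer power of $2$ not exceeding
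\[
n^{-s/d}\,2^{j-j_0}\quad(j\le j_0),\qquad n^{-s/d}\,2^{(j-j_0)(d/p-\delta/2)}\quad(j>j_0).
\]
These numbers satisfy the ratio condition of Proposition \ref{prop:poly}. Obtain $z_Q$ by rounding the coefficients of $a_Q/\eta_{j(Q)}$ toward zero. Let $\Lambda$ consist of the cubes with $j(Q)\le j_0$ or $z_Q\ne0$. For $Q\in\cD_j$ we have $\eta_j|z_Q||Q|^{1/p}\le b_j2^{-j\delta}\le C$.

\textbf{Size of the code.} Put $M_j=\sum_{Q\in\cD_j}|a_Q/\eta_j|^q$. By the choice of $\eta_j$,
\[
M_j\le C2^{dj}2^{(s+1)q(j_0-j)}\quad(j\le j_0),\qquad M_j\le Cn\,b_j^q\,2^{-(j-j_0)q\delta/2}\quad(j>j_0).
\]
Together with (\ref{bj}) and $\delta i2^{-iq\delta/4}\le C$, this gives
\begin{equation}\label{Mj}
\sum_{j>j_0}M_j\le Cn,\qquad\delta\sum_{j>j_0}(j-j_0)M_j\le Cn .
\end{equation}
At most $M_j$ cubes of level $j$ have $z_Q\neq0$. Hence $\#\Lambda\le Cn$. If $\delta>0$, adding their ancestors gives $\#\cT\le2n+\sum_{j>j_0}(j-j_0)M_j\le Cn/\delta$. For $j>j_0$ we use $\log(2+t)\le1+Ct^q$. For $j\le j_0$ we use $\log(2+t)\le C\log(2+t^q)$ and Jensen's inequality. We obtain
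\[
\sum_{Q\in\cT}\log(2+|z_Q|)\le\#\cT+C\sum_{j>j_0}M_j+C\sum_{j\le j_0}2^{dj}(1+j_0-j)\le Cn/\delta .
\]

\textbf{Approximation error.} Almost everywhere,
\[
|f-F|\le C\sum_Q\min\{|a_Q|,\eta_{j(Q)}\}\one_Q .
\]
The levels $j\le j_0$ contribute at most $C\sum_{j\le j_0}\eta_j\le Cn^{-s/d}$ at every point. If $p=\infty$, the other levels contribute at most $C\sum_{j>j_0}\eta_j\le C(\delta)n^{-s/d}$, and we are done.

Let $p<\infty$. For $i\ge1$, let $\Lambda_i$ be the set of cubes with $j(Q)>j_0$ and $|a_Q|>2^{-i}\eta_{j(Q)}$. By (\ref{Mj}), $\#\Lambda_i\le Cn2^{iq}$. Since $\eta_{j(Q)}\le n^{-s/d}(n|Q|)^{-1/p}$ for $j(Q)>j_0$,
\[
\sum_{j(Q)>j_0}\min\{|a_Q|,\eta_{j(Q)}\}\one_Q\le2n^{-s/d-1/p}\sum_{i\ge1}2^{-i}\sum_{Q\in\Lambda_i}|Q|^{-1/p}\one_Q .
\]
We estimate the inner sum by Temlyakov's argument (see \cite{DeVore}). At each point, its nonzero terms are distinct members of a geometric sequence. So it is at most a constant times its largest term, and hence at most $C(\sum_{Q\in\Lambda_i}|Q|^{-1}\one_Q)^{1/p}$. Its $L^p$ norm is therefore at most $C(\#\Lambda_i)^{1/p}$. The right side has norm at most $Cn^{-s/d}\sum_i2^{-i(1-q/p)}\le Cn^{-s/d}$.
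\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
By homogeneity, it suffices to approximate $f$ with $\|f\|_{\cB^s_{q,r}}\le\delta^\kappa$ to accuracy $CM^{-s/d}$, where $M=\max\{P,\delta V\}$. Let $c'>0$ be a small constant. If $c'M<1$, we take $g=0$, since Proposition \ref{prop:besov} with $n=1$ gives $\|f\|_p\le C$. Otherwise, let $n$ be the largest power of $2^d$ with $n\le c'M$, and take $F$ from Proposition \ref{prop:besov}. If $M=P$, then $\Lambda$ satisfies condition (1) of Proposition \ref{prop:poly}. If $M=\delta V$, then $\cT$ satisfies condition (2). As $n\le CV$ and $s/d<k$, in both cases
\[
\inf_{g\in\NN(\BN)}\|f-g\|_p\le Cn^{-s/d}+CV^{-k-1}n\le CM^{-s/d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
By embedding, we may take $X=\cB^s_{q,\infty}$. If $q=\infty$, replace it by a finite $q>d/s$. If then $p\le q$, replace $p$ by a finite number slightly larger than $q$. These changes keep $\delta>0$ and only strengthen the claim, so we may assume $q<p$. For $p<\infty$, the result follows from Theorem \ref{thm:uniform}. For $p=\infty$, the function $f$ is uniformly continuous, and the preceding proof applies with the last assertion of Proposition \ref{prop:besov}.
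\end{proof}

\appendix
\section{Proofs of the lower bounds}

\subsection{Counting sign patterns}

We follow the layer-by-layer method of \cite{BMM,BHLM}, with one change. Applied directly to $m$ points, it pays a factor $\log m$ at every layer, which is too much for small $\delta$. We pay this factor only once, as in \cite{GJ}, by first passing to about $P$ of the points. The tool is the following variant of Warren's argument \cite{Warren}.

\begin{lemma}\label{lem:cells}
Split the variables $\theta\in\bR^S$ into groups of sizes $\nu_1,\dots,\nu_j$, and let $H=\sum_i(\nu_i/S)\log(S/\nu_i)$. Let $(h_\alpha)_{\alpha\in I}$ be finitely many polynomials of degree at most one in each group. Let $\cA$ be a family of subsets of $I$ such that the sets $O_A=\{\theta:h_\alpha(\theta)>0\mbox{ for all }\alpha\in A\}$, $A\in\cA$, are nonempty and pairwise disjoint. Then
\[
\#\cA\le2^{S(1+H)}\cdot\#\{B:\ \#B\le S,\ B\subseteq A\mbox{ for some }A\in\cA\}.
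\]
\end{lemma}
\begin{proof}
Choose $\epsilon_\alpha>0$ so small that each $K_A=\{h_\alpha\ge\epsilon_\alpha,\ \alpha\in A\}\subseteq O_A$ is nonempty. By Sard's theorem, we may assume that $(\epsilon_\alpha)_{\alpha\in B}$ is a regular value of $(h_\alpha)_{\alpha\in B}$ for every $B\subseteq I$. Then $Z_B=\{h_\alpha=\epsilon_\alpha,\ \alpha\in B\}$ is a submanifold of codimension $\#B$, closed in $\bR^S$, and it is empty if $\#B>S$.

For $A\in\cA$, take a point of $K_A$ at which the set $B\subseteq A$ of equalities has maximal size. Let $Z$ be the component of $Z_B$ through this point. The set $Z\cap K_A$ is closed in $Z$. It is also open in $Z$, because by maximality the inequalities in $A\setminus B$ are strict on it. So $Z\subseteq K_A$, and the pair $(B,Z)$ determines $A$.

It remains to show that $Z_B$ has at most $2^{S(1+H)}$ components. Let $b=\#B\ge1$. Take a regular value $v$ of the map $Z_B\times\bR^b\to\bR^S$, $(\theta,t)\mapsto\theta-\sum_{\alpha\in B}t_\alpha\nabla h_\alpha(\theta)$. Then all real solutions of
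\[
h_\alpha(\theta)=\epsilon_\alpha\quad(\alpha\in B),\qquad\theta-\sum_{\alpha\in B}t_\alpha\nabla h_\alpha(\theta)=v
\]
are nonsingular. Each component of $Z_B$ yields a solution, through a point of it nearest to $v$. The multihomogeneous B\'ezout theorem \cite{MS} states that a square polynomial system, whose $e$-th equation has degree at most $d_{ei}$ in the $i$-th group of $n_i$ variables, has at most as many isolated solutions as the coefficient of $\prod_iy_i^{n_i}$ in $\prod_e\sum_id_{ei}y_i$. Take $t$ as an additional group. Then $b$ equations have degrees at most $(1,\dots,1,0)$ and $S$ equations have degrees at most $(1,\dots,1,1)$. The coefficient is $\binom Sb\frac{S!}{\nu_1!\cdots\nu_j!}\le2^S2^{SH}$.
\end{proof}

We also need the elementary inequalities
\begin{equation}\label{PlogP}
P\log P\le6V,\qquad P\log n\le6V+2\sqrt{Pn}\quad(n\ge1).
\end{equation}
Indeed, $T_\ell\ge\max\{L-\ell+1,\log(N_\ell N_{\ell+1})\}$. So the indices with $T_\ell<\frac12\log P$ contribute at most $\frac12\sqrt P\log P\le\frac23P$ to $P$, which gives the first inequality. The second follows from $\log(n/P)\le2\sqrt{n/P}$.

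\begin{lemma}\label{lem:growth}
For any $(x_1,t_1),\dots,(x_m,t_m)\in\bR^d\times\bR$, the number of vectors $(\one\{g(x_i)>t_i\})_{i\le m}$ with $g\in\NN(\BN)$ is at most $2^{C(\oV+P\log m)}$, where $C=C(d)$.
\end{lemma}
\begin{proof}
Regard $g(x_i)-t_i$ as the input of a single unit in layer $L+1$. A \emph{$j$-pattern} lists the signs of the inputs of all units in layers $1,\dots,j$ at all data points, for a parameter at which none of these inputs vanishes. Let $\Gamma_j(m)$ be the largest number of $j$-patterns on $m$ data points. It is nondecreasing in $m$, and $\Gamma_0=1$. By slightly lowering the output bias and then perturbing the hidden biases, we can make all inputs nonzero without changing the vector to be counted. So it suffices to bound $\Gamma_{L+1}(m)$.

Once the signs in the earlier layers are prescribed, the input of a unit in layers $1,\dots,j$ is a polynomial in $S_j$ parameters, of degree at most one in the parameters of each layer. We derive two estimates from this.

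First, let $S_j\le m\le2S_j$ and fix a $(j-1)$-pattern. Its extensions are strict sign vectors of $mN_j$ polynomials, so there are at most $2^{2S_jN_j}$ of them. Apply Lemma \ref{lem:cells} to these polynomials and their negatives. Since $\sum_{b\le S_j}\binom{2mN_j}{b}\le(4eN_j)^{S_j}$, there are also at most $(2^{1+H_j}4eN_j)^{S_j}$ extensions. Thus
\begin{equation}\label{peel}
\log\Gamma_j(m)\le\log\Gamma_{j-1}(m)+CS_j\big(1+\log N_j+\min\{N_j,H_j\}\big).
\end{equation}

Second, let $m\ge S_j$. Consider the triples $(i,\varepsilon,u)$, where $i\le m$, $\varepsilon$ assigns a sign to each unit in layers $1,\dots,j$, and $u$ is one of these units. To such a triple we attach $\varepsilon_u$ times the input of $u$ at the $i$-th data point, computed with the signs $\varepsilon$. A $j$-pattern $(\varepsilon^1,\dots,\varepsilon^m)$ gives the set $A$ of all triples $(i,\varepsilon^i,u)$. By induction on the layers, $O_A$ is exactly the set of parameters with this pattern. A subset $B\subseteq A$ with $\#B\le S_j$ is determined by at most $S_j$ pairs $(i,u)$ and a $j$-pattern on the data points involved. There are at most $S_j$ units, so there are at most $(mS_j+1)^{S_j}\Gamma_j(S_j)$ such subsets. As $2^{H_j}\le j\le m$, Lemma \ref{lem:cells} yields
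\begin{equation}\label{sub}
\log\Gamma_j(m)\le\log\Gamma_j(S_j)+S_j\log(4m^3).
\end{equation}

Let $m_j$ be the least power of $2$ with $m_j\ge S_j$, and note that $S_{L+1}\le(d+3)P$. By (\ref{sub}) or by monotonicity, $\log\Gamma_{L+1}(m)\le\log\Gamma_{L+1}(m_{L+1})+CP\log m$. For $j=L+1,\dots,1$, we now apply (\ref{peel}) with $m=m_j$. Whenever $j\ge2$ and $m_{j-1}<m_j$, we also use (\ref{sub}) to pass from $\Gamma_{j-1}(m_j)$ to $\Gamma_{j-1}(m_{j-1})$, at a cost of at most $Cm_{j-1}\log P$. The numbers $m_{j-1}$ for which this happens are distinct powers of $2$, so these costs add up to at most $CP\log P\le CV$. By (\ref{swap}), the costs of (\ref{peel}) add up to at most $C\oV$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Since $\cB^s_{q,1}\hookrightarrow\cW^{s,q}$, it suffices to treat Besov spaces. We choose two integers $K$ and $K'$. In part (1), let $K=K'=1$. In part (2), let $K=\lceil1/\delta\rceil$ if $\delta>0$ and $K=\lceil\oV\rceil$ if $\delta=0$; let $K'=K$ if $r>q$ and $K'=1$ otherwise. In all cases $K\delta\le C$ and $K'\le P$. Let $n=2^{dj_0}$ be the least power of $2^d$ with
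\[
n\ge B(P+\oV/K),
\]
where $B\ge1$ is a large constant.

The test functions have one narrow bump in each cube of $\cD_{j_0}$, and the information is carried by the positions of the bumps. Assign to each $Q\in\cD_{j_0}$ a level $j_Q$ in $J=\{j_0+K,\dots,j_0+K+K'-1\}$, using each level at most $2n/K'$ times. A \emph{position} in $Q$ is the corner of one of its $2^{dK}$ subcubes of level $j_0+K$. Fix $\psi\in C_c^\infty((0,1)^d)$ with $\psi=1$ on $[1/4,3/4]^d$. For each of the $2^{dKn}$ choices $\alpha$ of one position in every $Q$, put
\[
f_\alpha=\sum_{Q\in\cD_{j_0}}2^{j_Qd/p}\,\psi\big(2^{j_Q}(\cdot-\alpha(Q))\big).
\]
The modulus $\omega_k(\cdot,2^{-j})_q$ of the $Q$-th summand is at most $C2^{j_Q(d/p-d/q)}\min\{1,2^{k(j_Q-j)}\}$. The supports are disjoint, so at most $k+1$ summands contribute to a $k$-th difference at any point. Let $\beta=\min\{s,k-s\}$, which is bounded below in part (2). Using $2^{j_Q\delta}\le Cn^{\delta/d}$, we get, with the usual change for $q=\infty$,
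\[
2^{js}\omega_k(f_\alpha,2^{-j})_q\le Cn^{\delta/d}\Big(\sum_Q2^{-q\beta|j-j_Q|}\Big)^{1/q}\le Cn^{\delta/d}(n/K')^{1/q}\,2^{-\beta\operatorname{dist}(j,J)}.
\]
The bound for $j=0$ also holds for $\|f_\alpha\|_q$. Therefore
\begin{equation}\label{bumpnorm}
\|f_\alpha\|_{\cB^s_{q,r}}\le Cn^{s/d+1/p}(K')^{1/r-1/q}.
\end{equation}

Put $\epsilon=2^{-d}/40$, and suppose that for every $\alpha$ there is $g_\alpha\in\NN(\BN)$ with $\|f_\alpha-g_\alpha\|_p\le\epsilon n^{1/p}$. We pass to point values by averaging over shifts, as in \cite{Siegel}. For $y\in[1/4,3/4]^d$, consider the $m=n2^{dK}$ points $x_{Q,a}=a+2^{-j_Q}y$, where $a$ is a position in $Q$, with thresholds $t_Q=2^{j_Qd/p}/2$. Then $f_\alpha(x_{Q,a})=2t_Q\one\{a=\alpha(Q)\}$. Let $e_\alpha(y)$ be the number of pairs $(Q,a)$ with
\[
\one\{g_\alpha(x_{Q,a})>t_Q\}\ne\one\{a=\alpha(Q)\}.
\]
At each such pair, $|f_\alpha-g_\alpha|(x_{Q,a})\ge t_Q$. For $p<\infty$, a change of variables shows that the mean of $e_\alpha$ over $y$ is at most $2^d(2\epsilon)^pn\le n/20$. For $p=\infty$ we have $e_\alpha=0$. Hence there is a $y$ such that $e_\alpha(y)\le n/10$ for at least half of the $\alpha$.

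If two of these $\alpha$ give the same vector $(\one\{g_\alpha(x_{Q,a})>t_Q\})_{Q,a}$, they differ on at most $n/10$ cubes. Since $\sum_{i\le n/10}\binom ni\le2^{n/2}$, each vector arises from at most $2^{n/2+dKn/10}$ of them. So at least $2^{0.4Kn-1}$ different vectors occur. Lemma \ref{lem:growth} and (\ref{PlogP}) give
\[
0.4Kn\le C\big(\oV+PK+\sqrt{Pn}\big)\le CKn\big(B^{-1}+B^{-1/2}\big),
\]
which is false for large $B$. Thus some $f_\alpha$ has distance at least $\epsilon n^{1/p}$ from $\NN(\BN)$. This class is invariant under multiplication by scalars, so (\ref{bumpnorm}) implies
\[
\cE(\cB^s_{q,r},\BN)_p\ge c\,(K')^{1/q-1/r}n^{-s/d}\ge c\,(K')^{1/q-1/r}(P+\oV/K)^{-s/d}.
\]
Inserting the values of $K$ and $K'$ proves both parts. \qed

\end{document}
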